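# Q-learning on belief states without a distinguishable state

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the belief chain of a finite partially observable Markov decision process under an ε-greedy policy. The only assumption on the model is that its hidden states communicate. For every initial belief and almost every choice of the action offsets in a continuous, piecewise polynomial Q-function, we prove that the empirical distribution of beliefs and actions converges with probability 1. The filter need not forget its initial condition, and the policy is discontinuous. Examples show that neither the exploration nor the exceptional null set can be removed. We deduce the convergence of Q-learning with interpolating linear features under such policies.

## 1 Introduction

An agent that cannot observe the state of its environment can act on its *belief*, the conditional distribution of the state given the past. Melo and Ribeiro [14] use this reduction to apply Q-learning with linear function approximation to partially observable Markov decision processes (POMDPs). Their convergence theorem requires a geometrically ergodic belief chain. They obtain one by assuming a *distinguishable state*, which is identified with certainty by an observation and so resets the belief at each visit.

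The learning policy in [14] may depend on the belief, while the ergodicity theorem is stated for a chain without control. The natural learning policy is ε-greedy with respect to a member of the approximating family. We ask: *under such a policy, how much must the belief forget for its time averages to exist?*

Two difficulties arise. First, the policy jumps where two Q-values tie, so that nearby beliefs can have different futures. Second, part of the belief may never be forgotten. The actions influence that part, and the feedback could steer it until the chain settles on a tie.

We show that, generically, no forgetting assumption is needed. The unforgotten part of the belief converges to a random point of a polytope. No exploring agent can steer that point onto an algebraic hypersurface, unless the hypersurface meets a fixed countable set. This leads to a law of large numbers for every irreducible POMDP (Theorem 3.2). We then discuss its hypotheses and apply it to Q-learning (Theorem 4.1).

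## 2 The framework of partially observable Markov decision processes

Let $\mathcal X,\mathcal A,\mathcal Z$ be finite sets of states, actions and observations, with $n=|\mathcal X|$. Let $\mathsf P_a$ and $\mathsf O_a$ be the transition and observation matrices. The POMDP is *irreducible* if the matrix $\sum_a\mathsf P_a$ is irreducible.

A *letter* is a pair $\sigma=(a,z)$. Its matrix is
$$M_\sigma(x,x')=\mathsf P_a(x,x')\,\mathsf O_a(x',z).$$
For a word $w$ of length $|w|$, let $M_w$ be the product of the matrices of its letters. The empty word gives the identity.

Vectors are rows, $\|\cdot\|$ is the sum of the absolute values of the entries of a vector or matrix, and $\mathbb S$ is the simplex of beliefs. For a nonnegative matrix $A$ with $bA\ne0$, we write $b\cdot A=bA/\|bA\|$, and we abbreviate $b\cdot M_w$ to $b\cdot w$.

Under a policy $\pi$, the *belief chain* draws the letter $\sigma_t=(a_t,z_t)$ with probability $\pi(b_t,a_t)\|b_tM_{\sigma_t}\|$ and moves to $b_{t+1}=b_t\cdot\sigma_t$. We are interested in the empirical measures
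$$\nu_t=\frac1t\sum_{j<t}\delta_{(b_j,a_j)}.$$

Ergodicity in total variation, as used in [14], is available only when the belief can be reset exactly.

**Proposition 2.1.** *Suppose that, under some policy, the law of $b_t$ converges in total variation to a limit independent of $b_0$. Then some $M_w$ has rank one.*

**Proof** Fix a belief $b'$. For every $b$, the laws of the chains started at $b$ and $b'$ eventually overlap, so $b\cdot w=b'\cdot w'$ for some words $w,w'$. Thus $\mathbb S$ is covered by the countably many subspaces $\{u:uM_w\in\mathbb R\,(b'\cdot w')\}$ with $M_w\neq0$. One of them must be $\mathbb R^n$. □

If $n\geq2$, the $\mathsf P_a$ are invertible and the $\mathsf O_a$ are positive, no such word exists. We therefore work with weak convergence.

## 3 Belief chains under ε-greedy policies

In this section we describe the policies, identify the part of the belief that is never forgotten, and state the main result.

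### 3.1 The policies

Call $q:\mathbb S\times\mathcal A\to\mathbb R$ *piecewise polynomial* if it is continuous and there is a finite set of polynomials in $b$ such that each value $q(b,a)$ is given by one of them. For a vector of *offsets* $\beta\in\mathbb R^{\mathcal A}$, the greedy action at $b$ maximizes $q(b,a)+\beta_a$. Ties are broken in a fixed order. The ε-greedy policy is
$$\pi_\beta(b,a)=\frac{\varepsilon}{|\mathcal A|}+(1-\varepsilon)\,\mathbb I\{a\text{ is the greedy action at }b\}.$$

This class includes policies defined by the linear Q-functions of [13], by finite sets of α-vectors, by simplicial interpolation and by ReLU networks.

### 3.2 Convergence of the empirical measure

Let $\mathcal C$ be the closure of $\{cM_w:c\ge0,\ w\text{ a word}\}$. It is closed under products. Let $k$ be the least rank of a nonzero element of $\mathcal C$.

**Proposition 3.1.** *For an irreducible POMDP, $\mathcal C$ contains an idempotent $R$ of rank $k$ with the following properties. Write $\Delta=\{s\in\mathbb S:sR=s\}$, a polytope of dimension $k-1$.*

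1. *For $A\in\mathcal C$, the number $m(A)=\|sA\|$ is the same for all $s\in\Delta$.*
2. *The set $Y=\{y\in\mathcal C:Ry=y,\ m(y)=1\}$ is compact, and $G=\{g\in Y:gR=g\}$ is a finite group with identity $R$. Each element of $R\,\mathcal C R$ is a nonnegative multiple of an element of $G$.*
3. *For $s\in\Delta$, the set $K_s=sY$ is a compact set of beliefs that the chain cannot leave. The sets $K_s$ and $K_{s'}$ are equal if $s'\in sG$, and disjoint otherwise.*

**Proof** See Subsection A.1. □

Thus a belief $sy$ consists of a part $s$ that is conserved and a part $y$ that moves. We can now state the main result.

**Theorem 3.2.** *Consider an irreducible POMDP, a piecewise polynomial $q$, a number $0<\varepsilon\le1$ and an initial belief $b_0$. For Lebesgue-almost every $\beta$, the following hold under $\pi_\beta$.*

1. ***Convergence:*** *The measures $\nu_t$ converge weakly with probability 1 (w.p.1).*
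2. ***Identification of the limit:*** *W.p.1 there is $s_\infty\in\Delta$ such that $\operatorname{dist}(b_t,K_{s_\infty})\to0$ exponentially fast. The set $K_{s_\infty}$ carries exactly one invariant probability measure $\mu$. Its support is $K_{s_\infty}$, and $\nu_t\to\mu(db)\,\pi_\beta(b,a)$.*
3. ***Dependence on the initial belief:*** *If $k=1$, the exceptional set of $\beta$ can be chosen independently of $b_0$, and $\mu$ is the only invariant probability measure on $\mathbb S$. If $k>1$, there is no policy under which $\nu_t$ has a limit independent of $b_0$.*

**Proof** See Appendix A. □

Suppose a linear family $Q_\theta=\xi^\top\theta$ has piecewise polynomial features whose span contains the indicator of each action. By Fubini's theorem, the result then applies to the ε-greedy policy of $Q_\theta$ for almost every $\theta$.

### 3.3 Discussion

#### 3.3.1 The hypotheses

The null set cannot be removed, and in general it depends on $b_0$. Exploration is also necessary.

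**Proposition 3.3.**

1. *Let $0<\varepsilon<1$. There are an irreducible POMDP, a linear $q$ and a nonempty open set of offsets such that, for each $\beta$ in this set and some $b_0$ depending on $\beta$, the action frequencies w.p.1 fail to converge.*
2. *Let $\varepsilon=0$. There are an irreducible POMDP, a linear $q$, a belief $b_0$ and a nonempty open set of offsets for which the action frequencies w.p.1 fail to converge.*

**Proof** See Appendix B. □

In the second example, the greedy policy drives the belief to a tie for every offset in the open set. Lemma A.3 is the step at which exploration excludes this behavior.

#### 3.3.2 Related work

Unique ergodicity of the uncontrolled belief chain is a problem of Blackwell [4]. Kaijser [10] showed that it can fail for an irreducible chain. Kochman and Reeds [12] proved that $k=1$ is sufficient, and Chigansky and van Handel [7] proved that it is necessary. Demirci and Yüksel [8] give conditions for geometric convergence in Wasserstein distance. These results concern a continuous kernel without feedback. Theorem 3.2 extends the criterion $k=1$ to almost every ε-greedy policy, and gives convergence also when the criterion fails.

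In learning, convergence of the averages of $(b_t,a_t)$ appears as a hypothesis; see Assumption 5.4 of Kara and Yüksel [11]. In planning, one can choose good strategies whose average payoffs converge [6]. Here the policy is given.

A controlled belief chain is an iterated function system with place-dependent probabilities. The classical theory assumes contraction on average and Dini-continuous probabilities [1], and continuity alone does not give uniqueness [16]. Deterministic piecewise contractions are asymptotically periodic for almost every parameter in several families [9, 15]. The exclusion of parameters by counting itineraries in Subsection A.5 is in the spirit of that work. When $k>1$, however, the belief chain does not contract, and the conserved quantity is itself correlated with the parameter.

Two tools have counterparts for quantum trajectories. We borrow the submultiplicative estimate for exterior powers from Benoist, Fraas, Pautrat and Pellegrini [2]. Proposition 3.1 parallels the description by dark subspaces and a compact group in [3], and its proof starts from a standard argument on compact semigroups.

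## 4 Q-learning on belief states

We now consider the update of [14] with kernels of fixed width, as in [17]. Let $0<\gamma<1$ be the discount factor, $\hat r(b,a)$ the expected reward and $Q^*$ the optimal Q-function on beliefs.

Let $\xi:\mathbb S\times\mathcal A\to\mathbb R^d$ be continuous, with $\|\xi(b,a)\|\le1$, and put $Q_\theta=\xi^\top\theta$. Let $\phi_1,\dots,\phi_d$ be nonnegative Lipschitz kernels. We assume that, for some $\omega<1-\gamma$,
$$\|\xi(b,a)-e_i\|\le\omega\quad\text{whenever }\phi_i(b,a)>0,$$
where $e_i$ is the $i$th unit vector. This holds if $\phi_i$ is supported close enough to a point where $\xi_i=1$. The update is
$$\theta_{t+1}(i)=\theta_t(i)+\frac{\phi_i(b_t,a_t)}{t+1}\Big[\hat r(b_t,a_t)+\gamma\max_{a}Q_{\theta_t}(b_{t+1},a)-Q_{\theta_t}(b_t,a_t)\Big].\tag{4.1}$$

**Theorem 4.1.** *In the setting of Theorem 3.2, let $\pi_\beta$ be the learning policy, with $\beta$ outside the exceptional set.*

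1. ***Convergence:*** *For every $\theta_0$, the iterates (4.1) converge w.p.1 to a limit $\theta_\infty$.*
2. ***Error bound:*** *On the event that each $\phi_i$ is positive somewhere on $K_{s_\infty}\times\mathcal A$, the limit does not depend on $\theta_0$, and*
$$\|Q_{\theta_\infty}-Q^*\|_\infty\le\frac{2}{1-\gamma-\omega}\,\inf_\theta\|Q_\theta-Q^*\|_\infty .$$

**Proof** See Appendix C. □

## 5 Conclusions and future work

For almost every ε-greedy learning policy, irreducibility alone makes the time averages of the belief chain converge, and with them the iterates (4.1). Forgetting determines only whether the limiting distribution is the same for all runs and all initial beliefs.

Some limitations remain. We obtain no rate of convergence for $\nu_t$, and both the learning policy and the kernel widths are fixed. The proof uses the polynomial structure of $q$ in Lemmas A.3 and A.5, and we do not know how much smoothness could replace it. It would also be useful to treat reducible models and policies that change during learning.

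## A Proof of Theorem 3.2

We first show that the belief approaches a set $K_{s_\infty}$ and that $s_\infty$ cannot be steered. We deduce that near-ties have small frequency, and then that exponentially close ties occur only finitely often. This gives uniqueness of the invariant measure on $K_{s_\infty}$, and convergence follows.

Put $\eta=\varepsilon/|\mathcal A|$. A *strategy* assigns to each word a distribution on $\mathcal A$ with all probabilities at least $\eta$. From any initial belief, $\pi_\beta$ induces a strategy.

Let $w_t$ be the word formed by the first $t$ letters. For a fixed strategy,
$$\mathbb P_b[w_t=w]=\pi(w)\|bM_w\|,$$
where $\pi(w)$ is the product of the action probabilities along $w$. This is linear in $b$, so every event $E$ satisfies
$$|\mathbb P_b[E]-\mathbb P_{b'}[E]|\le\|b-b'\|.\tag{A.1}$$
Each $\sum_zM_{(a,z)}$ is stochastic. Hence $\|M_{w_t}\|/\|bM_{w_t}\|$ is a nonnegative supermartingale that starts at $n$, and
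$$\mathbb P_b\Big[\sup_t\|M_{w_t}\|/\|bM_{w_t}\|>c\Big]\le n/c.\tag{A.2}$$

By irreducibility, there is $c_0>0$ such that, for any nonnegative matrices $A,B$ (where $A$ may be a row), some word $v$ with $|v|<n$ satisfies
$$\|AM_vB\|\ge c_0\|A\|\,\|B\|.\tag{A.3}$$
To see this, join the index of a heaviest column of $A$ to that of a heaviest row of $B$.

The letter $C$ denotes finite constants independent of $t$. In statements that hold w.p.1, they may be random.

### A.1 Proof of Proposition 3.1

Take $A\in\mathcal C$ of rank $k$, with row space $L$, and take $v$ with $AM_vA\ne0$. This product has rank $k$. So $B=M_vA$ maps $L$ onto $L$, and $\mathbb R^n=L\oplus\ker B$.

Let $S$ consist of the elements of $\mathcal C$ that vanish on $\ker B$ and have their rows in $L$. Its nonzero elements have rank $k$, so they act invertibly on $L$. Modulo positive scalars, they form a compact subsemigroup of the group $GL(L)/\mathbb R_{>0}$, and hence a subgroup. Therefore $S$ contains the projection $R$ onto $L$ along $\ker B$, and $S=R\,\mathcal CR$. The rows of $R$ are nonnegative, so $\Delta=L\cap\mathbb S$ spans $L$.

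If $A\in R\,\mathcal C$ is nonzero, it has rank $k$ and is injective on $L$. Moreover,
$$AB=R\quad\text{for some }B\in\mathcal C,\tag{A.4}$$
because some $AM_vR$ is nonzero and has an inverse in $S$.

Fix $s,s'\in\Delta$. Let $A$ maximize $\|sA\|/\|s'A\|$ on the compact set $\{A\in R\,\mathcal C:\|A\|=1\}$, with maximum $\lambda$. The numbers
$$\lambda\|s'AM_w\|-\|sAM_w\|$$
are nonnegative, and their sum over the words of any given length is zero. So they all vanish, and by continuity $\lambda\|s'AB\|=\|sAB\|$ for every $B\in\mathcal C$. Now (A.4) gives $\lambda=1$. Exchanging $s$ and $s'$ proves assertion 1, since $sA=sRA$ for all $A$.

Each row of $R$ is a multiple of a point of $\Delta$. Hence $\|A\|=m(A)\|R\|$ on $R\,\mathcal C$, and $Y$ is compact. The function $m$ is multiplicative on $S$, so $G$ is a group. It acts faithfully by permutations of the vertices of $\Delta$, so it is finite. This proves assertion 2.

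For $y\in Y$ with $yM_w\ne0$, put $y\cdot w=yM_w/m(yM_w)\in Y$. Then $(sy)\cdot w=s(y\cdot w)$, so the chain cannot leave $K_s$. Also $K_{sg}=K_s$ for $g\in G$. If $sy=s'y'$, multiplying by a matrix $M_vR$ that does not annihilate this vector gives $s'\in sG$. This proves assertion 3. □

We record two consequences. For a fixed strategy, $\mathbb P_{sy}$ does not depend on $s\in\Delta$, and we denote it by $\mathbb P_y$. Also, every orbit $\{y\cdot w\}$ is dense in $Y$, by (A.4) and the definition of $\mathcal C$.

We extend $m$ linearly to all matrices, as the sum of the entries of $sA$ for one fixed $s\in\Delta$.

### A.2 Convergence of the conserved part

**Lemma A.1.** *There is $\kappa>0$, depending only on the POMDP and $\eta$, such that for every initial belief and strategy, w.p.1,*
$$A_t:=M_{w_t}/\|M_{w_t}\|=\Lambda_t\bar y_t+E_t,$$
*with $\Lambda_t\in\mathcal CR$ bounded, $\bar y_t\in Y$ and $\|E_t\|\le Ce^{-\kappa t}$.*

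**Proof** Let $f(A)=\|\wedge^{k+1}A\|^{1/(k+1)}$, where $\wedge^{k+1}A$ is the matrix of minors of order $k+1$; if $k=n$, let $f=0$. The function $f$ is submultiplicative and homogeneous of degree one, with $f(A)\le\|A\|$ and $f(R)=0$. The sequence
$$F(t)=\sup_{\text{strategies}}\sum_{|w|=t}\pi(w)f(M_w)$$
is therefore submultiplicative and bounded by $n$.

Given $\delta>0$, choose a word $u$ with $M_u\ne0$ and $f(M_u)\le\delta\|M_u\|$. Start from the uniform belief, so that $w$ has probability $\pi(w)\|M_w\|/n$. Divide time into blocks of length $\ell=n+|u|$.

At the start of a block with history $w'$, choose $v$ by (A.3) for the pair $M_{w'},M_u$. Call the block successful if it begins with $vu$. This has conditional probability at least $c=\eta^\ell c_0\|M_u\|$. If $w=w'vuw''$, where $vu$ is the first success, then
$$f(M_w)\le n\delta\|M_{w'}\|\,\|M_u\|\,\|M_{w''}\|\le\frac{n\delta}{c_0}\|M_{w'vu}\|\,\|M_{w''}\|.$$
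The weighted sums over $w''$ and over the prefixes $w'vu$ each contribute a factor of at most $n$. Hence
$$F(j\ell)\le n^3\delta/c_0+n(1-c)^j,$$
which is less than 1 for small $\delta$ and large $j$. Thus $F(t)\le Ce^{-2\kappa t}$ for some $\kappa>0$. Since $\mathbb E_bf(A_t)\le F(t)$, the Borel–Cantelli lemma gives $f(A_t)\le Ce^{-\kappa t}$ w.p.1.

It remains to decompose a matrix $A\in\mathcal C$ of norm one. By two applications of (A.3), there are words $v,v'$ of length less than $n$ with $RM_{v'}AM_vR=\lambda g$, where $g\in G$ and $\lambda\ge c_0^2$. The matrix
$$\tilde A=\lambda^{-1}(AM_vR)\,g^{-1}(RM_{v'}A)$$
has the form $\Lambda\bar y$, with $\Lambda\in\mathcal CR$ bounded and $\bar y\in Y$.

Factor $R=R_1R_2$, where $R_2R_1$ is the $k\times k$ identity, and put $W=R_2M_{v'}AM_vR_1$. Since $g$ has finite order, $|\det W|=\lambda^k$. Also
$$\tilde A=(AM_vR_1)W^{-1}(R_2M_{v'}A).$$
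The Schur complement formula gives
$$(A-\tilde A)(x,x')=\frac1{\det W}\det\left[\begin{pmatrix}R_2M_{v'}\\ e_x\end{pmatrix}A\begin{pmatrix}M_vR_1&e_{x'}^\top\end{pmatrix}\right].$$
By the Cauchy–Binet formula, $\|A-\tilde A\|\le Cf(A)^{k+1}\le Cf(A)$. □

For $y\in Y$, the vector $syM_vR$ is a multiple of a point of $sG$. It follows that, whenever $|v|<n$ and $bM_vR\ne0$,
$$\operatorname{dist}(b\cdot M_vR,\ sG)\le\frac{2n\|R\|}{\|bM_vR\|}\operatorname{dist}(b,K_s).\tag{A.5}$$
For each belief $b$, let $v$ be the first word with $|v|<n$ and $\|bM_vR\|\ge c_0$, and set $\hat s(b)=b\cdot M_vR\in\Delta$.

**Lemma A.2.** *For every initial belief and strategy, w.p.1 there is $s_\infty\in\Delta$ with*
$$\operatorname{dist}(\hat s(b_t),s_\infty G)+\operatorname{dist}(b_t,K_{s_\infty})\le Ce^{-\kappa t/2}.$$

**Proof** By (A.2), $\inf_t\|b_0A_t\|>0$. Lemma A.1 then shows that $b_t$ is within $Ce^{-\kappa t}$ of $K_{s_t}$, where $s_t=b_0\cdot\Lambda_t$ for large $t$.

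The event $\|b_tM_{\sigma_t}\|<t^{-2}$ has probability at most $|\mathcal Z|t^{-2}$, so it occurs finitely often. Hence $b_{t+1}$ is within $Ct^2e^{-\kappa t}$ of the same set $K_{s_t}$. By (A.5), both $\hat s(b_t)$ and $\hat s(b_{t+1})$ are within $Ct^2e^{-\kappa t}$ of $s_tG$.

Give $\Delta/G$ the metric induced by a $G$-invariant norm on $L$. The orbits of $\hat s(b_t)$ and of $s_t$ then converge to a common limit at the stated rate. □

The point $s_\infty$ is determined up to $G$. We take the lexicographically first representative.

### A.3 The conserved part cannot be steered

The next lemma holds for all strategies, including those designed to reach the zero set of $\Phi$.

**Lemma A.3.** *Let $\Phi$ be a polynomial with no zero in the countable set*
$$\Delta(b_0)=\{(b_0\cdot M_wR)\,g:\ b_0M_wR\ne0,\ g\in G\}.$$
*Then, under every strategy started at $b_0$, $\Phi(s_\infty)\ne0$ w.p.1.*

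**Proof** Replace $\Phi$ by $\prod_g\Phi(\cdot\,g)$ and homogenize using the sum of the coordinates. We may thus assume that $\Phi$ is homogeneous and $G$-invariant on $L$. We show that, given any history, the event $\Phi(s_\infty)\ne0$ has conditional probability bounded below by a positive constant. Lévy's zero–one law then proves the lemma.

Put
$$\mathcal L=\{\Lambda\in\mathcal C:R\Lambda=R,\ \Lambda R=\Lambda\}.$$
Note that $s\Lambda=s$ for $s\in\Delta$ and $\Lambda\in\mathcal L$. The restrictions to $\mathcal L$ of polynomials of degree at most $\deg\Phi$ form a finite-dimensional space. Choose $\Lambda^1=R,\Lambda^2,\dots,\Lambda^N\in\mathcal L$ so that $\|F\|_*=\max_i|F(\Lambda^i)|$ is a norm on this space. Its unit ball is equicontinuous at each $\Lambda^i$, so there is $\delta_0>0$ such that
$$|F(\Lambda)-F(\Lambda^i)|\le\tfrac12\|F\|_*\quad\text{if }\Lambda\in\mathcal L\text{ and }\|\Lambda-\Lambda^i\|\le\delta_0.\tag{A.6}$$

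Fix a small $\delta>0$. Choose words $u_i$ and numbers $c_i>0$ with $\|M_{u_i}/c_i-\Lambda^i\|\le\delta$. The constants in the terms $O(\delta)$ below depend only on the POMDP and the $\Lambda^i$. Let $b$ be the current belief. We describe three successive events.

*First event.* Choose $v_0$ with $|v_0|<n$ and $\|bM_{v_0}R\|\ge c_0$. With probability bounded below, the next letters spell $v_0u_1$. The resulting belief $b'$ is within $O(\delta)$ of $\Delta$, so $\|b'\Lambda^i\|\ge1/2$ for all $i$.

Define $F(\Lambda)=\Phi(b'\Lambda)$. Since $b'\cdot R\in\Delta(b_0)$, we have $F(R)\ne0$. Choose $i$ with $|F(\Lambda^i)|=\|F\|_*>0$.

*Second event.* With probability at least $\eta^{|u_i|}c_i(1/2-\delta)$, the next letters spell $u_i$. The resulting belief $b''$ is within $O(\delta)$ of $b'\cdot\Lambda^i\in\Delta$.

*Third event.* By (A.2) applied at $b'\cdot\Lambda^i$, and by (A.1), with probability at least $1/4$ every prefix $w$ of the remaining letters satisfies
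$$\|M_w\|\le2n\,m(M_w).\tag{A.7}$$

Suppose that all three events occur, and let $w$ be such a prefix. By (A.3), there is $v$ with $|v|<n$ and
$$RM_wM_vR=\lambda g,\qquad g\in G,\quad\lambda\ge c_0\,m(M_w).$$
Using $\Lambda^i=\Lambda^iR$ and (A.7), we get
$$\Lambda':=(c_i\lambda)^{-1}M_{u_i}M_wM_vR\,g^{-1}=\Lambda^i+O(\delta).$$
The matrix $R\Lambda'=R+O(\delta)$ is a multiple of an element of the finite group $G$. For small $\delta$, that element is $R$. Therefore $\Lambda=\Lambda'/m(\Lambda')$ belongs to $\mathcal L$ and is within $\delta_0$ of $\Lambda^i$.

By (A.6), $|\Phi(b'\Lambda)|\ge\|F\|_*/2$. Since $\|b'\Lambda\|$ is bounded and $\Phi$ is $G$-invariant, $|\Phi|$ is bounded away from zero, uniformly in $w$, at the points
$$(b'\cdot\Lambda)\,g=(b''\cdot w)\cdot M_vR.$$

Finally, $\|b''M_wM_vR\|\ge(c_0-O(\delta))\,m(M_w)$ and $\|b''M_w\|\le2n\,m(M_w)$. So $\|(b''\cdot w)M_vR\|$ is bounded below. By (A.5) and Lemma A.2, the displayed points approach $s_\infty G$ as $|w|\to\infty$. Hence $\Phi(s_\infty)\ne0$. □

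### A.4 Stationary measures and algebraic sets

**Lemma A.4.** *For every $y\in Y$ and every strategy, $\mathbb P_y$-almost surely there is $C$ with the following property. For all $t$, the map $y'\mapsto y'\cdot w_t$ is defined and $Ce^{-\kappa t}$-Lipschitz on $\{y'\in Y:\|y'-y\|\le1/C\}$.*

**Proof** By (A.2), $m(y'A_t)$ is bounded below by a positive number, uniformly in $t$ and in $y'$ near $y$. By Lemma A.1, so is $m(y'\Lambda_t)=m(y'A_t)-m(y'E_t)$ for large $t$.

The maps $y'\mapsto y'\Lambda_t/m(y'\Lambda_t)$ are then uniformly Lipschitz, and they take values in the finite set $G$. So each equals a constant $g_t$ on a ball about $y$ whose radius does not depend on $t$. On that ball,
$$y'\cdot w_t=g_t\bar y_t+\frac{y'E_t-m(y'E_t)\,g_t\bar y_t}{m(y'A_t)}.$$
The right-hand side has Lipschitz constant at most $C\|E_t\|$. The finitely many remaining $t$ are covered by enlarging $C$. □

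Write $T_af(b)=\sum_z\|bM_{(a,z)}\|f(b\cdot(a,z))$. This function is continuous when $f$ is. Call a probability measure $\nu$ on $\mathbb S\times\mathcal A$ *stationary* if
$$\nu(\cdot\times\{a\})\ge\eta\,\nu(\cdot\times\mathcal A)\quad\text{for all }a,\qquad\int(T_af-f)(b)\,d\nu(b,a)=0\quad\text{for all continuous }f.$$
Equivalently, $\nu$ is the law of $(b_t,a_t)$ in a stationary chain under some measurable policy bounded below by $\eta$. We use the same definition on $Y\times\mathcal A$.

Let $Y_0$ be the set of points that are isolated fixed points of $y\mapsto y\cdot w$ in $Y$, for some word $w$. This set is countable.

**Lemma A.5.** *Let $s\in\Delta$, and let $p$ be a polynomial with no zero in $sY_0$. Then every stationary measure carried by $K_s\times\mathcal A$ gives mass zero to $\{p=0\}\times\mathcal A$.*

**Proof** Suppose that $\nu$ is a counterexample. Choose a random $y_0$ such that $sy_0$ has the belief marginal of $\nu$, and run the policy of $\nu$ at the beliefs $sy_t$, where $y_t=y_0\cdot w_t$. Any weak limit of the averaged laws of $(y_t,a_t)$ is stationary and projects to $\nu$. We thus obtain a stationary chain on $Y$, again denoted $y_t$, in which $p(sy_0)=0$ with positive probability.

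Using $m$, write $p(sy)$ as a homogeneous polynomial $F(y)$ of positive degree. Define
$$V(y)=\operatorname{span}\{F(\cdot\,M_w):F(yM_w)=0\}.$$
Each $V(y)$ is spanned by finitely many members of a fixed countable family, so $V$ takes countably many values. By Poincaré recurrence, w.p.1 there are arbitrarily large $t$ for which $V(y_t)=V(y_0)$ and $y_t$ is arbitrarily close to $y_0$.

Fix a trajectory with this property for which $F(y_0)=0$ and Lemma A.4 holds. Let $Z$ be the set of matrices at which all members of $V(y_0)$ vanish. It is a closed cone that contains $y_0$, and $F$ vanishes on it.

If $V(y_t)=V(y_0)$, then $ZM_{w_t}\subset Z$. Indeed, if $F(y_tM_w)=0$, then $F(\cdot\,M_{w_t}M_w)\in V(y_0)$, and so $F(AM_{w_t}M_w)=0$ for all $A\in Z$. Thus every generator of $V(y_t)$ vanishes on $ZM_{w_t}$.

By Lemma A.4, we can choose such a $t$ for which $w_t$ contracts a closed ball of $Y$ about $y_0$ into the ball of half its radius. The iterates of $y_0$ under $w_t$ stay in $Z$ and converge to an isolated fixed point. Hence $F$ has a zero in $Y_0$, a contradiction. □

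Since $q$ is piecewise polynomial, there is a finite list of triples $(p,a,a')$, with $p$ a polynomial and $a\ne a'$, such that all ties between Q-values lie in the closed set
$$D_\beta=\bigcup_{(p,a,a')}\{b\in\mathbb S:p(b)=\beta_{a'}-\beta_a\}.$$
The policy $\pi_\beta$ is constant on every segment that avoids $D_\beta$.

**Lemma A.6.** *Under $\pi_\beta$, from any initial belief, the following hold w.p.1. Every limit point $\nu$ of $\nu_t$ is stationary and is carried by $K_{s_\infty}\times\mathcal A$. If also $\nu(D_\beta\times\mathcal A)=0$, then $\nu=\mu(db)\pi_\beta(b,a)$, where $\mu$ is invariant under $\pi_\beta$.*

**Proof** By the martingale law of large numbers, the time averages of
$$f(b_{t+1})-T_{a_t}f(b_t)\qquad\text{and}\qquad f(b_t)\big(\mathbb I\{a_t=a\}-\pi_\beta(b_t,a)\big)$$
tend to zero. By separability, this holds simultaneously for all continuous $f$. These two limits give stationarity, and Lemma A.2 shows where $\nu$ is carried. If $f$ vanishes near $D_\beta$, then $f\pi_\beta(\cdot,a)$ is continuous. So the second limit identifies the policy of $\nu$ outside $D_\beta$. □

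### A.5 Distance to the ties

Call $s\in\Delta$ *regular for $\beta$* if the following hold.

- (R1) Every stationary measure carried by $K_s\times\mathcal A$ gives mass zero to $D_\beta\times\mathcal A$.
- (R2) The chain $b'_t$ started at $s$ under $\pi_\beta$ satisfies $\inf_te^{\kappa t/2}\operatorname{dist}(b'_t,D_\beta)>0$ w.p.1.

**Lemma A.7.** *Fix $b_0$. For almost every $\beta$, the point $s_\infty$ produced by $\pi_\beta$ is regular for $\beta$ w.p.1.*

**Proof** *Exact ties.* Let $Y_1$ be the union of $Y_0$ and the orbit $\{R\cdot w\}$. Discard the null set of $\beta$ for which $D_\beta$ meets the countable set $\Delta(b_0)Y_1$.

For any other $\beta$, apply Lemma A.3 to each polynomial $s\mapsto p(sy)-(\beta_{a'}-\beta_a)$, with $y\in Y_1$. We find that $D_\beta$ misses $s_\infty Y_1$ w.p.1. Lemma A.5 then gives (R1).

Now run a second chain $b'_t=s_\infty(R\cdot w'_t)$ from $s_\infty$ under $\pi_\beta$, with fresh randomness. It never meets $D_\beta$. By (R1) and Lemma A.6, no limit point of the empirical measures of either chain charges $D_\beta$. The set of these limit points is compact, so w.p.1
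$$\lim_{\delta\to0}\limsup_{t\to\infty}\frac1t\,\#\{j<t:\operatorname{dist}(b_j,D_\beta)\le\delta\ \text{ or }\ \operatorname{dist}(b'_j,D_\beta)\le\delta\}=0.\tag{A.8}$$

*Counting histories.* Generate both chains, for all $\beta$, from one family $U$ of independent uniform variables. At each step of each chain, one variable turns the greedy action into the action taken, and another selects the observation. The observation probabilities depend only on the action and the history of that chain. For the second chain, this is assertion 1 of Proposition 3.1. So, given $U$, each history is determined by its sequence of greedy actions.

Fix $U$, a rational vector $\beta^0$ and a point $s^0$ in a countable dense subset of $\Delta$. After a history $w$ of the first chain, *predict* the action that is greedy for $\beta^0$ at $b_0\cdot w$. After a history $w'$ of the second, predict the action that is greedy for $\beta^0$ at $s^0(R\cdot w')$.

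Let $\mathcal H_t$ be the set of pairs of histories of length $t$ obtained by replacing the predicted action at most $\chi t$ times in each chain. We fix $\chi>0$, depending only on $\kappa$ and $|\mathcal A|$, so that
$$|\mathcal H_t|\le\Big(\sum_{j\le\chi t}\binom tj|\mathcal A|^j\Big)^2\le e^{\kappa t/4}.$$
The *candidates at time $t$* are the numbers
$$p\big(\hat s(b_0\cdot w)\,g\,(R\cdot w')\big),\qquad(w,w')\in\mathcal H_t,\quad g\in G,$$
with $p$ in our finite list. They do not depend on $\beta$.

Call $\beta$ *approximable* for $U$ if, for some $(\beta^0,s^0)$ and infinitely many $t$, a difference $\beta_{a'}-\beta_a$ with $a\ne a'$ lies within $te^{-\kappa t/2}$ of a candidate at time $t$. For fixed $(\beta^0,s^0)$ and $t$, the offsets in a bounded box that satisfy this condition have measure $O(te^{-\kappa t/4})$. By the Borel–Cantelli lemma, the approximable $\beta$ form a null set for every $U$. By Fubini's theorem, almost every $\beta$ is w.p.1 not approximable.

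*Conclusion.* Take such a $\beta$, outside the set already discarded. Choose $\delta$ so that the upper frequency in (A.8) is less than $\chi$. At distance at least $\delta$ from $D_\beta$, the gaps between Q-values are bounded below. So, if $(\beta^0,s^0)$ is close enough to $(\beta,s_\infty)$, the predictions are correct at all times not counted in (A.8). Hence $(w_t,w'_t)\in\mathcal H_t$ for all large $t$.

Suppose that $\operatorname{dist}(b'_t,D_\beta)\le e^{-\kappa t/2}$ infinitely often. At these times, Lemma A.2 gives a candidate within $Ce^{-\kappa t/2}$ of some $\beta_{a'}-\beta_a$. Then $\beta$ is approximable, an event of probability zero. Since the second chain never meets $D_\beta$, conditioning on the first chain gives (R2). □

### A.6 Uniqueness and conclusion

**Lemma A.8.** *If $s$ satisfies (R2), then $K_s$ carries at most one probability measure invariant under $\pi_\beta$.*

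**Proof** By ergodic decomposition, it suffices to compare two ergodic measures $\mu_1$ and $\mu_2$. Let $B_i$ be the set of $y\in Y$ such that, from $sy$, the empirical measure of the beliefs converges w.p.1 to $\mu_i$.

By Birkhoff's theorem, $B_i$ is nonempty. It is closed under $y\mapsto y\cdot w$, because every word with $yM_w\ne0$ has positive probability. So $B_i$ is dense in $Y$.

Let $\mathbb P$ be the law of the letters under $\pi_\beta$ from $s=sR$. By Lemma A.4 and (R2), there are an event $\Omega$ with $\mathbb P[\Omega]>1/2$ and a deterministic $C$ such that, on $\Omega$,
$$\|(sy)\cdot w_t-s\cdot w_t\|\le Ce^{-\kappa t}\|y-R\|,\qquad\operatorname{dist}(s\cdot w_t,D_\beta)\ge e^{-\kappa t/2}/C,$$
for all $t$ and all $y\in Y$ within $1/C$ of $R$.

Choose $y_i\in B_i$ with $\|y_i-R\|<\min(C^{-1},C^{-2},1/4)$. On $\Omega$, the segment from $(sy_i)\cdot w_t$ to $s\cdot w_t$ never meets $D_\beta$. So the strategies that $\pi_\beta$ induces from $sy_i$ and from $s$ agree along every sequence in $\Omega$. Started at $sy_i$, these two strategies give the same probability to each measurable subset of $\Omega$.

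Let $E_i$ be the event that the empirical measure of the beliefs $(sy_i)\cdot w_t$ converges to $\mu_i$. It has probability 1 under $\pi_\beta$ from $sy_i$. By (A.1),
$$\mathbb P[\Omega\setminus E_i]\le\|sy_i-s\|<1/4.$$
Hence $\Omega\cap E_1\cap E_2$ is nonempty. Along a sequence in this set, the distance between the two belief trajectories tends to zero. Therefore $\mu_1=\mu_2$. □

We can now prove Theorem 3.2. Take $\beta$ as in Lemma A.7. By (R1) and Lemma A.6, every limit point of $\nu_t$ has the form $\mu(db)\pi_\beta(b,a)$, with $\mu$ invariant and carried by $K_{s_\infty}$. By Lemma A.8, there is only one such $\mu$. Compactness gives convergence.

Since every action has probability at least $\eta$, the support of $\mu$ is closed under every letter of positive probability. Orbits are dense in $Y$, so the support is $K_{s_\infty}$. Together with Lemma A.2, this proves assertions 1 and 2.

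If $k=1$, then $\Delta$ is a single point, whose regularity depends only on $\beta$. Every initial belief then leads to the same $\mu$. Starting the chain from any invariant measure shows that this measure equals $\mu$. If $k>1$, then $\Delta/G$ is infinite, and there are disjoint closed sets $K_s$ that the chain cannot leave. This proves assertion 3. □

## B Proof of Proposition 3.3

We use the following fact about a simple symmetric random walk. For each fixed level, the fraction of time spent above it has upper limit 1 and lower limit 0, w.p.1. This follows from the arcsine law and the Hewitt–Savage zero–one law.

### B.1 Exceptional initial beliefs

There are two actions, neither of which affects the dynamics. The state has two independent components.

The first component is $(i,j)\in\{1,2\}\times\{-1,1\}$. It moves to $(i',j')$ with probability
$$\tfrac14\big(1+\tfrac12jj'\,\mathbb I\{i=i'\}\big).$$
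Its observation lies in $\{1,2\}$ and equals $i'$ with probability $2/3$. These observations are independent and uniform.

Put $u_i=b(i,1)-b(i,-1)$. Bayes' rule multiplies $u_i$ by $1/3$ when the observation is $i$, and by $1/6$ otherwise. Start with $u_1=\sqrt2\,u_2>0$. Then $u_1,u_2\to0$, and $\log_2(u_1/u_2)$ is a simple random walk on the half-integers.

The second component is of the type considered in [10]. It consists of a hidden bit $h$ and an observed fair coin, redrawn at each step, which determines whether $h$ flips. The product chain is irreducible.

Take $q(b,1)=u_1-u_2+b(h=0)$ and $q(b,2)=0$. Let $\tau=\beta_2-\beta_1\in(0,1/2)$, and use a product initial belief with $b_0(h=0)=\tau$.

After an odd number of flips, action 1 is greedy for all large $t$. After an even number, it is greedy exactly when $u_1>u_2$. The successive parities are independent fair bits, independent of the walk. So the frequency of action 1 up to time $t$ is
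$$\frac12+\frac{1-\varepsilon}{2}\,f_t+o(1),$$
where $f_t$ is the fraction of times before $t$ at which $u_1>u_2$. It does not converge.

### B.2 Greedy policies

The states are $1,2,+,-$, and $b_0$ is uniform on $\{1,2\}$. Fix a small $\delta>0$. There are three actions.

- Under *up*, state 1 moves to $+$ with probability $\delta$. State 2 moves to $+$ with probability $3\delta/4$ and to $-$ with probability $\delta/4$. In all other cases the state does not move.
- The action *down* is the same, with $1,2$ exchanged and $+,-$ exchanged.
- The action *reset* draws a uniform state, which makes the POMDP irreducible.

The observation $z=\pm1$ has probability $(1+\delta z)/2$ in state 1, $(1-\delta z)/2$ in state 2, and $1/2$ in the other states.

Let $q$ equal $0$ for *up*, $b(+)-b(-)$ for *down*, and $-10$ for *reset*. Take $\|\beta\|<\delta$, so that *reset* is never used. Put
$$\lambda_t=\frac{b_t(1)}{b_t(1)+b_t(2)},\qquad f_t=\frac{b_t(+)-b_t(-)+\beta_{\rm down}-\beta_{\rm up}}{\delta\,(b_t(1)+b_t(2))}.$$
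Let $I_t$ be the indicator that $a_t$ is *up*. Then $I_t=1$ if $f_t<0$, and $I_t=0$ if $f_t>0$. Bayes' rule gives
$$f_{t+1}=(1+O(\delta))\big(f_t+\tfrac32I_t-1+\tfrac12\lambda_t+O(\delta)\big),$$
with absolute constants.

The term $\frac32I_t-1+\frac12\lambda_t$ has absolute value between $1/2$ and $1$, and its sign is opposite to that of $f_t$ when $f_t\neq0$. Since $|f_0|<1$, induction gives $|f_t|\le2$ for all $t$, if $\delta$ is small. Summing the recursion yields
$$\frac1t\sum_{j<t}I_j=\frac23-\frac1{3t}\sum_{j<t}\lambda_j+O(\delta)+o(1).$$

Now $\log(\lambda_t/(1-\lambda_t))$ is a fixed positive multiple of the sum of the observations. The hidden state reaches $\{+,-\}$ in finite time, after which that sum is a simple symmetric random walk. So the averages of $\lambda_t$ have upper limit 1 and lower limit 0. The frequency of *up* therefore oscillates between $1/3+O(\delta)$ and $2/3+O(\delta)$. □

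## C Proof of Theorem 4.1

We use a pathwise form of the ODE method [5]. Write (4.1) as
$$\theta_{t+1}=\theta_t+\frac{F(\theta_t,\zeta_t)}{t+1},\qquad\zeta_t=(b_t,a_t,b_{t+1}).$$
Let $\nu=\lim\nu_t$, and let $\mathbf H$ be the Bellman operator on Q-functions.

By the martingale law of large numbers, the empirical measure of $\zeta_t$ converges weakly, w.p.1, to the law of one transition from $\nu$. The continuous function $F$ is the sum of a term independent of $\theta$ and a term that is positively homogeneous and uniformly Lipschitz in $\theta$. By compactness of the unit sphere,
$$\frac1t\sum_{j<t}F(\theta,\zeta_j)=h(\theta)+o(1)(1+\|\theta\|)\tag{C.1}$$
uniformly in $\theta$, where
$$h_i(\theta)=\int\phi_i\,(\mathbf HQ_\theta-Q_\theta)\,d\nu.$$

The linear growth of $F$ shows that $\|\theta_t\|$ grows at most polynomially. If $\nu(\phi_i)=0$, then $\phi_i$ vanishes on $K_{s_\infty}\times\mathcal A$, the support of $\nu$. In that case $\phi_i(b_t,a_t)$ decays exponentially, so $\theta_t(i)$ converges. Replace all such coordinates by their limits. This changes the other increments by $o(1/t)$.

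For each remaining coordinate, $h_i(\theta)=\nu(\phi_i)(\Gamma_i(\theta)-\theta(i))$, where
$$\Gamma_i(\theta)=\frac1{\nu(\phi_i)}\int\phi_i\,\big[\mathbf HQ_\theta-(\xi-e_i)^\top\theta\big]\,d\nu.$$
The map $\Gamma$ is a $(\gamma+\omega)$-contraction in the maximum norm. Let $\theta_\infty$ be its fixed point. The flow of $\dot\theta=h(\theta)$ contracts that norm at the rate $c=(1-\gamma-\omega)\min_i\nu(\phi_i)>0$, the minimum being over the remaining coordinates.

For $N\le t\le2N$, we have $\|\theta_t\|\le C(1+\|\theta_N\|)$. Divide this interval into $J$ nearly equal blocks. On each block, freeze $\theta$ and the step size, and apply (C.1). By Gronwall's inequality, $\theta_t$ is within $(C/J+o(1))(1+\|\theta_N\|)$ of the flow from $\theta_N$ at time $\log(t/N)$. Since $J$ is arbitrary,
$$\|\theta_t-\theta_\infty\|_\infty\le\big((N/t)^c+o(1)\big)\|\theta_N-\theta_\infty\|_\infty+o(1)$$
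as $N\to\infty$, uniformly for $N\le t\le2N$. Taking $N$ along the powers of two proves convergence.

If every $\phi_i$ is positive somewhere on the support of $\nu$, no coordinate was replaced, and $\theta_\infty$ depends only on $\nu$. For any $\theta$, put $\rho=\|Q_\theta-Q^*\|_\infty$. Then
$$\|\Gamma(\theta)-\theta\|_\infty\le\|\mathbf HQ_\theta-Q_\theta\|_\infty\le(1+\gamma)\rho.$$
Consequently,
$$\|Q_{\theta_\infty}-Q^*\|_\infty\le\|\theta_\infty-\theta\|_\infty+\rho\le\Big(\frac{1+\gamma}{1-\gamma-\omega}+1\Big)\rho\le\frac{2\rho}{1-\gamma-\omega}.$$
Taking the infimum over $\theta$ completes the proof. □
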